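# A Good Sampling Method and a Lower Bound for Guessing Crosses of Rectangles in $[0,1]^2$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Rectangle, Guessing, Hyperbolic Cross, Covering

**Abstract.** A dyadic cross is the union of all dyadic rectangles of a given area that contain a given point of the unit square. We show that the least worst-case error for guessing a dyadic cross with $m$ sample points is $(\log m)^{\theta+o(1)}/m$, for a constant $\theta$ with $2\cdot10^{-5}\le\theta\le1/2$. The rate $1/m$ for single rectangles is therefore unattainable, while the general rate $(\log m)/m$ is beaten by a power of $\log m$. The upper bound uses one stage of sampling, and the lower bound holds for deterministic algorithms with any number of stages. We also give two-sided bounds for covering the square by translates of $\{|xy|\le\delta\}$.

## 1. Introduction

The question of this paper is the following.

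"How well can we guess a figure made of all the dyadic rectangles of one area around an unknown point?"

Ohtsuki *et al.* (2000) studied the guessing of one axis parallel rectangle. An algorithm chooses $m$ sample points, a teacher tells it which of them lie in the figure, and the algorithm outputs a hypothesis. They obtained the error $O(1/m^{2/3})$ and asked for sharper estimates.

For one rectangle the best order follows from known results. There are $m$ points that leave no empty rectangle of area larger than $O(1/m)$ (Rote and Tichy, 1996; see Wengiel, 2026 for higher dimensions). The four-rectangle argument of Ohtsuki *et al.* then gives the error $O(1/m)$, and an empty strip shows that this order is optimal.

For a class of finite VC dimension, random sampling gives $O((\log m)/m)$ (Blumer *et al.*, 1989). Lower bounds above the linear rate are known for $\varepsilon$-nets of rectangles and of lines, when the samples must come from a specially constructed finite set (Pach and Tardos, 2013; Hoshen and Samotij, 2026). For area, such a bound is known for "quasi-rectangles" (Pach and Tardos, 2012).

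We show that the rate $1/m$ already fails for a three-parameter family of unions of axis parallel rectangles. Its true rate lies strictly between the two rates above.

Now we fix the model.

We use half-open dyadic intervals and ignore the top and right sides of the square. For $z=(a,b)$ and $0\le j\le k$, the **$j$-th arm of order $k$** at $z$ consists of the points $(x,y)$ such that $x$ has the same first $j$ binary digits as $a$, and $y$ has the same first $k-j$ digits as $b$.

The **dyadic cross** $C(z,k)$ is the union of these $k+1$ arms. Its area is $(k+2)2^{-k-1}$. If $\mathrm{pre}(x,a)$ is the number of common leading digits, then

$$C(z,k)=\{(x,y);\ \mathrm{pre}(x,a)+\mathrm{pre}(y,b)\ge k\}.$$

Let $\mathscr C$ consist of all dyadic crosses and the empty set, which we regard as a cross of order $\infty$.

**Definition 1**

*Let $e_{\mathscr C}(m)$ be the infimum of $\sup_{c\in\mathscr C}\mathrm{area}(c\triangle h)$ over all deterministic algorithms that choose at most $m$ sample points in one stage. Here $h$ is the hypothesis output for $c$.*

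*Let $N(k)$ be the least number of points that meet every dyadic cross of order $k$, and put $\nu(k)=N(k)/2^k$.* □

A simple way to meet every cross of order $k$ is to meet every arm, for example with the Hammersley set of $2^k$ points. This idea gives the error $O((\log m)/m)$. In the other direction, counting area gives only $\nu(k)\ge 2/(k+2)$, which corresponds to the error $1/m$.

We improve both estimates by a power of $k$:

$$\tfrac12(k+1)^{-\gamma}\le\nu(k)\le O\big((k+1)^{-1/2}\big),\qquad \gamma\overset{def}{=}1-2\cdot10^{-5}.$$

The number $N(k)$ is also the least size of a binary covering code in the Niederreiter–Rosenbloom–Tsfasman metric, with two blocks of length $k$ and radius $k$. Such codes are studied by Castoldi and Monte Carmelo (2015) and Castoldi *et al.* (2022). We know of no earlier bound in this case better in order than $2^k/k$ from below or $2^k$ from above.

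Section 2 gives the sampling method and Section 3 the lower bound. Section 4 shows that an exact exponent exists, and Section 5 treats crosses bounded by hyperbolas.

## 2. A Good Sampling Method for Guessing Crosses

The **quarters** of an arm are the four rectangles obtained by halving both of its sides. A finite set is **$k$-separating** if every cross of order $k$ has an arm all of whose quarters meet the set.

We keep only the nearly balanced points of a Hammersley set and of its mirror image. The intermediate value argument below resembles the balancing trick of Knuth (1986).

**Lemma 1** *There is a $k$-separating set with $O(2^k/\sqrt{k+1})$ points.*

⟨Proof⟩

Write binary digits as $\pm1$. Take every $w\in\{\pm1\}^{k+2}$ with $|\sum w_i|\le3$ and every $\sigma=\pm1$. For each such pair, take a point whose coordinates begin with the digits

$$x:\ w_1,\dots,w_{k+2},\qquad y:\ \sigma w_{k+2},\dots,\sigma w_1 .$$

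There are at most $8\binom{k+2}{\lfloor k/2\rfloor+1}=O(2^k/\sqrt{k+1})$ points.

Given $(a,b)$, let $s_j$ and $t_j$ be the sums of the first $j$ digits of $a$ and of $b$. The integer $|s_j|-|t_{k-j}|$ is at most $0$ for $j=0$ and at least $0$ for $j=k$. It changes by at most 2 at each step. Hence $|s_j+\sigma t_{k-j}|\le1$ for some $j$ and $\sigma$.

For any $u,v=\pm1$, the string

$$w=(a_1,\dots,a_j,\ u,\ \sigma v,\ \sigma b_{k-j},\dots,\sigma b_1)$$

has $|\sum w_i|\le 3$. Its point lies in the quarter of the $j$-th arm whose next digits are $u$ and $v$. □

**Lemma 2** *Let $0\le\beta<1$. If for every $k$ there is a $k$-separating set $Q_k$ with $O(2^k(k+1)^{-\beta})$ points, then $e_{\mathscr C}(m)=O((\log m)^{1-\beta}/m)$.*

⟨Proof⟩

For an integer $n\ge1$ put $K=n+\lfloor\beta\log_2n\rfloor$. For $0\le k\le K$ put $E_k=\lfloor n^{1-\beta}2^{k-n}\rfloor$, and note that $E_k\le k$.

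For each such $k$, cut the square into $2^{k-E_k}$ equal vertical strips and put a horizontally compressed copy of $Q_{E_k}$ in each. Do the same with the two axes exchanged. The total number of points is of order at most

$$\sum_{k\le K}2^k(E_k+1)^{-\beta}\le 2^nn^{-\beta(1-\beta)}\sum_{k\le K}2^{(1-\beta)(k-n)}=O(2^n).$$

The algorithm draws these points and outputs any consistent member of $\mathscr C$. Suppose that $c=C((a,b),k)$ and $c'=C((a',b'),k')$ give the same answers, where $k\le k'$.

(Case 1) [$k>K$]

Both crosses have area $O(n^{1-\beta}2^{-n})$.

(Case 2) [$k\le K$]

The vertical strip containing $(a,b)$ supplies an arm of $c$, of index $j\ge k-E_k$, with sample points in all four quarters. In particular $c'$ is not empty.

Choose the sample point $(x,y)$ in the quarter whose next digits differ from those of $a'$ and of $b'$. Then $\mathrm{pre}(x,a')\le j$ and $\mathrm{pre}(y,b')\le k-j$. Since this point belongs to $c'$, we have $k'=k$ and both inequalities are equalities.

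So $\mathrm{pre}(a,a')\ge k-E_k$. The horizontal strips give $\mathrm{pre}(b,b')\ge k-E_k$ in the same way. The two crosses thus share all arms with $E_k\le j\le k-E_k$, and

$$\mathrm{area}(c\triangle c')\le4E_k2^{-k}\le4n^{1-\beta}2^{-n}.$$

Finally, take $2^n$ to be a sufficiently small constant multiple of $m$. □

Lemmas 1 and 2 prove the following.

**Theorem 1** $\nu(k)=O((k+1)^{-1/2})$ *and* $e_{\mathscr C}(m)=O(\sqrt{\log m}/m)$.

## 3. A Lower Bound for Guessing Crosses

We prove a covering inequality for product spaces. The general form is needed for the induction and for Section 5.

Let $\Omega=\Omega_1\times\Omega_2$ be a finite set with a product probability $P$ that is positive at every point. Let $\mathcal X_0,\dots,\mathcal X_n$ be successively finer partitions of $\Omega_1$, with $\mathcal X_0$ trivial. Let $\mathcal Y_0,\dots,\mathcal Y_n$ be successively coarser partitions of $\Omega_2$, with $\mathcal Y_n$ trivial.

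Write $\mathcal F_{i,k}$ for the partition $\mathcal X_i\times\mathcal Y_k$ and for the algebra it generates. For $1\le j\le n$, a **tile of level $j$** is a cell of $\mathcal F_{j,j-1}$. Given a measure $\mu$ on $\Omega$, a tile $T$ is **heavy** if $\mu(T)\ge P(T)$.

**Lemma 3** *If the heavy tiles cover a product set $A\times B$, then $P(A\times B)\le2n^\gamma\mu(\Omega)$.*

The trivial bound has $n$ in place of $2n^\gamma$. The idea of the gain is that the same mass cannot be used efficiently in all three thirds of the range of levels. Step 5 is a quantitative relative of a conditional independence argument from two-parameter optimal stopping (Krengel and Sucheston, 1981; Mandelbaum and Vanderbei, 1981).

⟨Proof⟩

We use induction on $n$. The heavy tiles of one level have total probability at most $\mu(\Omega)$. This proves the lemma when $n\le 2n^\gamma$, so we assume $n>2^{50000}$. We also assume that $A\times B$ is not empty.

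(Step 1) [Reduction to $A\times B=\Omega$]

Send each point of $\Omega_1$ to a point of $A$ lying in the same cell of $\mathcal X_j$, for the largest possible $j$. Every cell that meets $A$ is then mapped into itself. Define a map $\Omega_2\to B$ in the same way, using the finest possible partition.

Push $\mu$ forward to $A\times B$, divide it by $P(A\times B)$, and condition $P$ on $A\times B$. Heavy tiles that meet $A\times B$ remain heavy. So it is enough to treat $A\times B=\Omega$.

Put $F=2n^\gamma\,d\mu/dP$, and suppose for a contradiction that $\mathbb EF<1$.

(Step 2) [A sequence that goes from 0 to 1]

For $\omega=(\omega_1,\omega_2)$, let $Y$ be the cell of $\mathcal Y_j$ containing $\omega_2$. Put $D_j(\omega)=1$ if $\{\omega_1\}\times Y$ is covered by heavy tiles of levels at most $j$, and $D_j(\omega)=0$ otherwise. Then $D_j$ is $\mathcal F_{j,j}$-measurable, $D_0=0$ and $D_n=1$.

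Write $U_{i,k}=\{D_i=0,\ D_k=1\}$ for the event of a rise from $i$ to $k$.

Suppose that $D_j(\omega)=1$ and that the level $j$ tile $X'\times Y'$ containing $\omega$ is not heavy. Then $\{\omega_1\}\times Y'$ is covered by heavy tiles of lower levels, so $D_{j-1}(\omega)=1$. Hence $U_{j-1,j}$ is covered by heavy tiles of level $j$, and

$$1_{U_{j-1,j}}\le n^{-\gamma}\,\mathbb E[F\mid\mathcal F_{j,j-1}].\tag{1}$$

Let $i<k$. On a cell $R$ of $\mathcal F_{i,k}$, the variable $D_i$ depends only on $\omega_2$, and $D_k$ only on $\omega_1$. Thus $R\cap U_{i,k}$ is a product set covered by heavy tiles of levels $i+1,\dots,k$. The induction hypothesis inside $R$ gives

$$P(U_{i,k}\mid\mathcal F_{i,k})\le\Big(\frac{k-i}{n}\Big)^{\gamma}\mathbb E[F\mid\mathcal F_{i,k}]\qquad(0<k-i<n).\tag{2}$$

From now on we use only (1), (2), and the measurability and end values of $D$. These properties are preserved when we exchange the two factors and replace $D_j$ by $1-D_{n-j}$.

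Put $g=3\cdot10^8$, and call $t_s=\lfloor sn/g\rfloor$, for $0\le s\le g$, the grid points. Let $p=t_{g/3}$ and $q=t_{2g/3}$. Every gap $r$ between consecutive grid points satisfies $(r/n)^\gamma\le1.01/g$. Each of $r=p,\ q-p,\ n-q$ satisfies $(r/n)^\gamma\le0.34$.

(Step 3) [Conditional rises are small]

For $0\le j\le p$ put $\mathcal H_j=\mathcal F_{j,q}$ and $M_j=\mathbb E[F\mid\mathcal H_j]$. For $i<k\le p$ put $\Delta_{i,k}=P(U_{i,k}\mid\mathcal H_k)$.

By independence of the factors, replacing $\mathcal H_k$ here by a later $\mathcal H_l$ changes nothing. Therefore $\Delta_{i,k}\le\Delta_{i,j}+\Delta_{j,k}$ for $i<j<k$.

Let $G_k$ be the event that $M_0,\dots,M_k\le100$, and let $h(r)=100(r/n)^\gamma$. We claim that

$$\mathbb E[1_{G_k}\Delta_{i,k}^2]\le2h(k-i)^2.\tag{3}$$

For $k-i=1$ this follows from (1). Otherwise write $r=k-i=u+v$ with integers $u,v\ge r/3$, and put $j=i+u$. Applying (2) twice gives

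$$\mathbb E[1_{G_j}\Delta_{i,j}\Delta_{j,k}]\le h(v)\,\mathbb E[1_{G_i}\Delta_{i,j}]\le h(u)h(v).$$

We also have $h(u)\le3^{1-\gamma}(u/r)h(r)$, and similarly for $v$. By induction on $r$, the left side of (3) is at most

$$2\big(h(u)^2+h(v)^2+h(u)h(v)\big)\le2\cdot9^{1-\gamma}\cdot\tfrac79\,h(r)^2\le2h(r)^2.$$

This proves (3).

Doob's maximal inequality gives $P(G_p^c)\le0.01$. So $\Delta^*=\max_{1\le s\le g/3}\Delta_{t_{s-1},t_s}$ satisfies

$$\mathbb E\Delta^*\le0.01+\Big(\frac g3\cdot2\Big(\frac{101}{g}\Big)^2\Big)^{1/2}\le0.02.\tag{4}$$

(Step 4) [Stopping from each end]

Put $x_j=P(D_j=1\mid\mathcal H_j)$. Then $x_0=0$ and $x_k\le x_i+\Delta_{i,k}$.

Let $S$ be the event that $x_t\ge0.1$ at some grid point $t\le p$. On $S$ let $\tau$ be the first such grid point, and outside $S$ put $\tau=p$. Then $x_\tau\le0.1+\Delta^*$, so (4) gives $P(D_\tau=1)=\mathbb Ex_\tau\le0.12$.

The event $S\cap\{\tau=t\}$ belongs to $\mathcal H_t\subset\mathcal F_{t,p}$. Applying (2) to $U_{t,p}$ on each of these events gives

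$$P(D_p=1)\le0.12+0.34\,\mathbb E[F1_S].\tag{5}$$

Symmetrically, let $S'$ be the event that $P(D_t=0\mid\mathcal F_{p,t})\ge0.1$ at some grid point $t\ge q$. On $S'$ let $\sigma$ be the largest such grid point. Then

$$P(D_q=0)\le0.12+0.34\,\mathbb E[F1_{S'}].\tag{6}$$

(Step 5) [The two stops rarely occur together]

Both $S$ and $S'$ belong to $\mathcal F_{p,q}$. On a cell of $\mathcal F_{p,q}$ inside $S\cap S'$, the numbers $\tau$ and $\sigma$ are constant. There $D_\tau$ depends only on $\omega_2$, and $D_\sigma$ only on $\omega_1$. So the event $\{D_\tau=1,\ D_\sigma=0\}$ has conditional probability at least $0.1^2$.

The sequence $D_{t_0},\dots,D_{t_g}$ always rises at least once, and on this event it rises at least twice. By (2) and concavity, its expected number of rises is at most

$$\sum_{s=1}^g\Big(\frac{t_s-t_{s-1}}n\Big)^\gamma\le g^{1-\gamma}<1.0004.$$

Hence $P(S\cap S')\le0.04$. Applying (2) outside $S\cap S'$ gives

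$$P(U_{p,q})\le0.04+0.34\,\mathbb E[F1_{(S\cap S')^c}].\tag{7}$$

The events on the left of (5), (6) and (7) cover $\Omega$. Moreover, $1_S+1_{S'}+1_{(S\cap S')^c}\le2$. Adding the three inequalities gives

$$1\le0.28+0.68\,\mathbb EF<0.96,$$

which is a contradiction. □

**Theorem 2** *We have $\nu(k)\ge\frac12(k+1)^{-\gamma}$. Every deterministic algorithm for guessing $\mathscr C$ with at most $m\ge1$ sample points, in any number of stages, has worst error at least $(\log_2m)^{1-\gamma}/(16m)$.*

⟨Proof⟩

Let $\Omega_1$ and $\Omega_2$ be the sets of binary strings of length $k$, with uniform probability, and put $n=k+1$. Let $\mathcal X_j$ record the first $j-1$ digits and $\mathcal Y_j$ the first $k-j$ digits. A negative number of digits means none. The tiles are then exactly the arms of order $k$.

Take $N(k)$ points that meet every cross, and give each the mass $2^{-k}$. The heavy tiles cover $\Omega$, so Lemma 3 gives $1\le2(k+1)^\gamma\nu(k)$.

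Now run the algorithm with every answer equal to "0". Let $k$ be the least integer with $N(k)>m$. Since $N(k)\le 2^k$, we have $k>\log_2m$.

Some cross of order $k$ misses all the sample points. It receives the same hypothesis as the empty set, so one of the two errors is at least half its area. Since $N(k-1)\le m$, this is at least

$$(k+2)2^{-k-2}\ge\frac{k\,\nu(k-1)}{8m}\ge\frac{k^{1-\gamma}}{16m}.\tag{8}$$

□

## 4. The Exponent of the Inevitable Error

**Theorem 3** *There is a constant $\theta$ with $2\cdot10^{-5}\le\theta\le1/2$ such that*

$$\nu(k)=k^{\theta-1+o(1)},\qquad e_{\mathscr C}(m)=(\log m)^{\theta+o(1)}/m.$$

*The second formula also holds if any number of stages is allowed.*

⟨Proof⟩

We first note the following fact.

(∗) If a measure of total mass $w$ gives mass at least $2^{-k}$ to each member of a family of dyadic rectangles of area $2^{-k}$, then at most $2^kw$ points meet all the members.

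To see this, order the rectangles by putting $I\times J\le I'\times J'$ when $I'\subset I$ and $J'\supset J$, as in Pach and Tardos (2013). An antichain consists of disjoint rectangles, so it has at most $2^kw$ members. A chain has a common point. The theorem of Dilworth (1950), that a finite poset can be partitioned into as many chains as the size of its largest antichain, gives (∗).

Next we describe a way of interleaving digits. Let $\rho$ be a probability on pairs $(A,B)$ of binary strings of length $L$, with both marginals uniform. Split the leading digits of the two coordinates as

$$A_0\,\xi_1A_1\,\xi_2\cdots\xi_kA_k\qquad\text{and}\qquad B_k\,\eta_1B_{k-1}\,\eta_2\cdots\eta_kB_0,$$

where $\xi_i,\eta_i$ are single digits and $A_j,B_j$ have length $L$.

Define a measure $\mu_\rho$ as follows. The pair $(\xi,\eta)$ runs over an optimal set for $N(k)$, each point having mass $2^{-k}$. Independently of it and of each other, the pairs $(A_j,B_j)$ have law $\rho$. The total mass is $\nu(k)$.

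For any $z$, the cross of order $k$ at its pair $(\xi,\eta)$ meets the optimal set, say in the $j$-th arm. Let $R$ be the rectangle that fixes the digits of $z$ before $A_j$ and before $B_j$. It involves just one string from every other pair. Hence

$$\mu_\rho(R)\ge2^{-k-Lk}=\mathrm{area}(R),$$

and inside $R$ the pair $(A_j,B_j)$ has law $\rho$. We use this twice.

(Case 1) [$L=1$ and $\rho$ is uniform]

Here $R$ is an arm of order $2k$, and each of its quarters has mass at least its area. By (∗) there is a $2k$-separating set with at most $2^{2k+2}\nu(k)$ points. Two compressed copies placed side by side form a $(2k+1)$-separating set.

(Case 2) [$L=3l$, where $l\ge1$]

Choose $(X,Y)$ uniformly from an optimal set for $N(l)$, keeping $l$ digits of each coordinate. Let $V,V',W,W'$ be independent uniform strings of length $l$. Let $\rho$ be the law of

$$A=(V,\ X\oplus V',\ W),\qquad B=(V',\ Y\oplus V,\ W'),$$

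where $\oplus$ is digitwise addition modulo 2. Both marginals are uniform.

For every $(A,B)$ there is an $i\in\{0,\dots,l\}$ such that the prefixes of lengths $l+i$ and $2l-i$ have joint probability at least $2^{-2l}/N(l)=2^{-3l}/\nu(l)$. So every cross of order $k+3l(k+1)$ has an arm whose mass under $\nu(l)\mu_\rho$ is at least its area. By (∗),

$$\nu(k+3l(k+1))\le\nu(k)\nu(l).\tag{9}$$

The function $\nu$ is at most 1. It is non-increasing, as we see by placing two compressed copies side by side. Iterating (9) from $l=1$ therefore gives $\nu(n)\le\nu(k)^s$ whenever $n\ge2(3k+3)^s$. Thus, for every $k$,

$$\limsup_{n\to\infty}\frac{\log\nu(n)}{\log n}\le\frac{\log\nu(k)}{\log(3k+3)}.$$

Taking the lower limit in $k$ shows that $\log\nu(n)/\log n$ converges. Call the limit $\theta-1$. Theorems 1 and 2 give the stated range of $\theta$.

Case 1 and Lemma 2, applied with any $0\le\beta<1-\theta$, give the upper bound on the error. The first inequality in (8) gives the lower bound for any number of stages. □

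## 5. Crosses Bounded by Hyperbolas

Let $M(\delta)$ be the least number of points of $[0,1]^2$ such that every $(a,b)\in[0,1]^2$ has one of them, $(x,y)$, with $|x-a||y-b|\le\delta$. In other words, $(a,b)$ and some sample point span an axis parallel rectangle of area at most $\delta$. Equivalently, $M(\delta)$ translates of $\{|xy|\le\delta\}$ cover the square.

**Theorem 4** *For an absolute constant $C$ and all sufficiently small $\delta$,*

$$\frac{1}{\delta\,(\log(1/\delta))^{1-10^{-5}}}\le M(\delta)\le\frac{C}{\delta\sqrt{\log(1/\delta)}}.$$

Davenport (1951) proved that if the translates of $\{|xy|\le1\}$ by a lattice with no nonzero point on the axes cover the plane, then the density of the lattice is at least an absolute positive constant. Repeating and rescaling the sets of Theorem 4 gives periodic coverings whose centres have arbitrarily small density. So his theorem does not extend to periodic sets.

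⟨Proof⟩

The upper bound follows from Theorem 1, because $|x-a||y-b|\le2^{-k}$ on $C((a,b),k)$.

For the lower bound we must allow nearby numbers to have different digits. We do this with a redundant expansion.

Choose $k$ with $4^{-k-2}<\delta\le4^{-k-1}$. Put $\ell=\lceil\sqrt{\log k}\rceil$, $k'=k-\ell$ and $\varepsilon=k^{-4/\ell}/48$. Define

$$a=\sum_{i=1}^k(d_i+4\zeta_i)4^{-i},$$

where all the $d_i$ and $\zeta_i$ are independent. Each $d_i$ is uniform on $\{0,1,2,3\}$. Each $\zeta_i$ takes each of the values $\pm1,\dots,\pm6$ with probability $\varepsilon$, and is otherwise 0.

We call $(d_i,\zeta_i)$ the $i$-th digit. Define $b$ from an independent copy $(d'_i,\zeta'_i)$. Let $\Omega_1$ and $\Omega_2$ be the two spaces of digit sequences.

For $i<k$, let $a_i$ be the sum of the first $i$ terms. Then

$$4^i(a-a_i)=V+\zeta_{i+1}+Z.$$

The three terms on the right are independent, $V$ is uniform on $4^{i-k}\mathbb Z\cap[0,1)$, and $|Z|\le2$.

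Let $x\in4^{-k}\mathbb Z$ and $u=4^i(x-a_i)$. Given $Z$, the equality $a=x$ holds exactly when $\zeta_{i+1}=\lfloor u-Z\rfloor$ and $V$ takes one particular value. It follows that $P(a=x)\le4^{-k}$, and that

$$P(a=x\mid\text{first }i\text{ digits})\ge\varepsilon4^{i-k}\quad\text{if }|u|\le4.\tag{10}$$

The condition $|u|\le4$ holds at every outcome with $\zeta_{i+1}=0$ and $|x-a|\le4^{-i}$.

Let $A\subset\Omega_1$ be the event that the following three conditions hold:

- $a\in[0,1]$;
- $\zeta_1=\zeta_{k'+1}=0$;
- among any $\ell+1$ consecutive $\zeta_i$, fewer than half are nonzero.

The first two conditions fail with probability $O(\varepsilon)$. The third fails with probability at most $k(48\varepsilon)^{(\ell+1)/2}\le1/k$. Define $B\subset\Omega_2$ in the same way. For large $k$ we have $P(A\times B)\ge1/2$.

Take an optimal set for $M(\delta)$. For each of its points $(x,y)$, round both coordinates down to $4^{-k}\mathbb Z$, obtaining $(x^*,y^*)$. Put

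$$\mu(\,\cdot\,)=\varepsilon^{-2}4^{k+\ell}\sum_{(x,y)}P(\,\cdot\,\cap\{a=x^*,\ b=y^*\}).$$

Then $\mu(\Omega)\le\varepsilon^{-2}4^{\ell-k}M(\delta)$. As tiles, take the sets that fix the first $i$ digits of $a$ and the first $k'-i$ digits of $b$, for $0\le i\le k'$.

Consider an outcome in $A\times B$. Some sample point satisfies $|x-a||y-b|\le4^{-k-1}$. Let $j\le k$ be the largest integer with $|x-a|\le4^{-j}$. Then $|y-b|\le4^{-(k-j)}$. Both inequalities remain true for $(x^*,y^*)$.

There is an $i\in[0,k']$ with

$$j-\ell\le i\le j,\qquad\zeta_{i+1}=\zeta'_{k'-i+1}=0.$$

Indeed, we take $i=0$ if $j\le\ell$, and $i=k'$ if $j\ge k'$. In the remaining case, each of the two vanishing conditions excludes fewer than half of the $\ell+1$ candidates.

By (10) in both coordinates, the corresponding tile $T$ through our outcome satisfies

$$\frac{\mu(T)}{P(T)}\ge\varepsilon^{-2}4^{k+\ell}\cdot\varepsilon4^{i-k}\cdot\varepsilon4^{k'-i-k}=1.$$

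So the heavy tiles cover $A\times B$. Lemma 3 gives

$$M(\delta)\ge\tfrac14\,\varepsilon^24^{k-\ell}(k'+1)^{-\gamma}=4^kk^{-\gamma-o(1)}.$$

Since $\gamma<1-10^{-5}$, the lower bound follows. □

## 6. Conclusion

The inevitable error for guessing dyadic crosses is $(\log m)^{\theta+o(1)}/m$, with $0<\theta\le1/2$. A single stage of sampling attains this exponent, and further stages do not lower it.

The following problems remain open.

1. Determine $\theta$. We have proved that it exists, but our bounds are far apart. The constants in Lemma 3 were not optimized.
2. Decide whether $M(\delta)$ has the same exponent as the dyadic problem.
3. Find the corresponding rates for crosses of boxes in $[0,1]^d$, $d\ge3$.
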